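# The Relative Value of Labeled and Unlabeled Samples When the Mixture Model May Be Wrong

Claude

*Autonomous unpublished manuscript*

***Abstract*— A classifier is to be built from $l$ labeled and $u$ unlabeled samples. Castelli and Cover showed that under a correct mixture model its excess risk is a term of order $1/u$ plus $e^{-Dl+o(l)}$. Under a wrong model it can be far worse than a supervised classifier. Call a rule $r$-safe for a supervised algorithm if, under every distribution, its probability of error exceeds that of the algorithm by at most $r$. We determine how much of the gain survives this requirement. For arbitrary algorithms trained on a fraction $1-\beta$ of the labels, the optimal exponent is $\min\{D,\Psi_\beta(r)\}$, where $\Psi_\beta$ is the minimum of a relative entropy plus $\beta$ times a mutual information. Consequently the full value of the unlabeled samples can be had with $r$ of order $((\log u)/l)^{2/3}$, and we find the sharp constant. For algorithms of small VC dimension trained on all the labels, the optimal exponent is $\min\{D,\Psi_1(r)\}$. For arbitrary algorithms trained on all the labels and small $r$, exponential convergence is impossible, but stretched exponential convergence is possible. Thus, with polynomially many unlabeled samples, every supervised algorithm is matched within $o(1)$, uniformly over distributions, by a rule that attains the Castelli–Cover risk when the model is right.**

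***Index Terms*— Pattern recognition, labeled and unlabeled samples, model misspecification, safe semi-supervised learning, error exponents, random coding.**

## I. Introduction

We consider $l$ labeled and $u$ unlabeled samples from two classes, together with a mixture model that may or may not describe them. We ask how much a rule can gain when the model is right if it must lose little when the model is wrong.

Castelli and Cover [1], [2] treated a model known to be right. Two densities are given, but the mixing parameter $\eta$ and the association of densities with classes are not. With $R^*$ the Bayes risk and $\bar\eta=1-\eta$, they proved

$$R(l,u)-R^*=O(1/u)+e^{-Dl+o(l)},\qquad D=-\log\Big\{2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\Big\}.\tag{1}$$

The first term behaves like $c/(uI_u)$, where $I_u$ is the Fisher information of an unlabeled sample. The labels only have to name two decision regions. When the model is in doubt they have a second task. All distributions with a given marginal produce the same unlabeled samples, so only labels can confirm that the regions are right.

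We fix a supervised algorithm, the *baseline*, and require that our probability of error never exceed the baseline's by more than $r$. Nothing is assumed about how the model fails. There are three results.

- If the baseline receives $(1-\beta)l$ labels, the second term of (1) becomes $r\exp\{-(1+o(1))\,l\min(D,\Psi_\beta(r))\}$. An explicit rule achieves this for every baseline, and for some baselines no rule does better (Theorem 1).
- If the baseline receives all the labels and has small VC dimension, the same holds with $\beta=1$ (Theorem 2).
- If the baseline receives all the labels and is unrestricted, no label is left to validate it. A safe rule with second term $\exp\{-l^\lambda\}$, $\lambda>0$, nevertheless exists, while $\exp\{-O(\sqrt l)\}$ cannot be beaten when $r<R^*$ (Theorem 3).

Cozman, Cohen, and Cirelo [3] showed that unlabeled samples can increase the error when the model is wrong. Sinha and Belkin [4] and Dan *et al.* [5] extended the analysis of [1] to imperfect models, under conditions that limit the mismatch. Safety has been obtained when the truth is a low-density separator [6], for a surrogate loss on the training set [7], and for asymptotic variances in parametric models [8]; see the survey [9]. To our knowledge, the optimal trade-off between the probability of error under the model and the harm under all other distributions has not been determined before.

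The formulation follows Hodges and Lehmann [10]. Related trade-offs appear in testing [11], estimation [12], and online prediction [13], and our converse for $\beta=1$ is a change of measure of the kind used in [11], [12]. Ordinary validation guarantees a harm of order $l^{-1/2}$. The power $2/3$ is familiar from learning under a margin condition [14], but here that condition is imposed only on the model, and safety holds without it. Luo and Barber [15] proved limits on evaluating a black-box algorithm at the full sample size. Theorem 3 avoids them by using a specified model and a complete description of the baseline. Its proof uses the entropy pigeonhole argument of [16], [17].

## II. Framework and Preliminaries

Labels take the values $\theta=\pm1$. A *law* is any distribution $Q$ of $(X,\theta)$ in which the Euclidean vector $X$ has a density. Under $Q$ all samples are independent, the labeled ones drawn from $Q$ and the unlabeled ones from its marginal.

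A *rule* $C$ maps the training set, possibly at random, to a classifier $h_C$. We write $R_Q(h_C)$ for the probability of error of that classifier and $R_Q(C)$ for its expectation. A *baseline of size $n$* is a rule $B$ that uses only the first $n$ labeled samples. We call $C$ *$r$-safe for $B$* if

$$R_Q(C)\le R_Q(B)+r\qquad\text{for every law }Q.\tag{2}$$

Let $P$ be a law for which the model is right, with marginal $f=\eta f_1+\bar\eta f_2$, and let $m(x)=E_P[\theta\mid X=x]$. We assume $0<|m(X)|<1$ almost surely. The Bayes classifier is $h=\operatorname{sgn}m$, and

$$R_P(h')-R^*=\int_{\{h'\ne h\}}|m|f,\qquad D=-\log E\sqrt{1-m(X)^2}.\tag{3}$$

Let $\bar P$ be $P$ with the labels interchanged. Since the association is unknown, we measure a rule by
$$\Delta(C)=\max\{R_P(C),R_{\bar P}(C)\}-R^*.$$

Throughout, $l\to\infty$ and $u/l\to\infty$. Let $F$ be the distribution function of $|m(X)|$. The allowance $r$ is of one of two kinds. Either it is a constant in $(0,1)$, or $r\to0$ with $lr^{3/2}\to\infty$. In the second case we assume a regular decision boundary:

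$$F(t)\sim\rho t\quad\text{as }t\downarrow0,\qquad 0<\rho<\infty.\tag{4}$$

We put $S=lr^{3/2}$.

The model enters only through a fitting procedure. Set aside two groups of unlabeled samples, of sizes $\lceil u^{3/4}\rceil$ and $l$. From the rest, the procedure computes an estimate $\hat m$ of $\pm m$. By clipping and rounding, we assume that $|\hat m|\le1-l^{-2}$ and that only countably many functions $\hat m$ can occur. Put $\hat a=|\hat m|$, and $h_z=z\operatorname{sgn}\hat m$ for $z=\pm1$.

Let $\hat F$ be the empirical distribution function of $\hat a(X)$ on the first group, increased by $l^{-1/3}$ on $[0,\infty)$ and capped at one. Let $F_Q$ be the true distribution function of $\hat a(X)$ under $Q$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18],

$$F_Q\le\hat F\le F_Q+2l^{-1/3}\tag{5}$$

except with probability $\delta=2\exp\{-2u^{1/12}\}$, whatever $Q$ is.

Under $P$, let $z_0$ minimize $\chi_z^2=\int(m-z\hat m)^2(1-\hat m^2)^{-1}f$. The error due to the unlabeled samples is

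$$U=E\,R_P(h_{z_0})-R^*+\Pr\{\chi^2_{z_0}>1/l\}+\delta.\tag{6}$$

In any model, parametric or not, where $m$ can be estimated consistently in $L^2$ up to sign, $U$ can be made arbitrarily small by increasing $u$.

By the *Castelli–Cover case* we mean the model of (1), with $u/(l\log u)\to\infty$, where $m(X)$ has a density that is continuous at zero with value $\rho/2>0$. Maximum likelihood then gives (Appendix A6)

$$U\sim\frac{c}{uI_u},\qquad c=\frac{\rho}{(4\eta\bar\eta)^2},\tag{7}$$

which is the first term of the unconstrained risk in [1].

## III. Baselines Trained on Part of the Labels

Fix $\beta\in(0,1]$, put $\alpha=1-\beta$, and take $n=\alpha l$ to be an integer. Consider a distribution $Q$ of $(X,\theta,\hat\theta)$ with $X\sim f$, where $\hat\theta$ is a competing prediction. Put $W=-\theta h(X)$ and $V=1\{\hat\theta\ne h(X)\}$. The competitor's *gain* over $h$ is
$$Q\{h(X)\ne\theta\}-Q\{\hat\theta\ne\theta\}=E_Q[VW].$$
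Define

$$\operatorname{cost}_\beta(Q)=\mathrm{KL}(Q_{X,\theta}\|P)+\beta\,I(\theta;\hat\theta\mid X),\qquad \Psi_\beta(r)=\inf\{\operatorname{cost}_\beta(Q):E_Q[VW]\ge r\}.\tag{8}$$

*Theorem 1:* a) For every baseline of size $n$, the rule $C$ constructed below is $r$-safe. Uniformly in the baseline,

$$\Delta(C)\le U+r\exp\{-(1-o(1))\,l\min(D,\Psi_\beta(r))\}.\tag{9}$$

b) There are baselines of size $n$ for which every $r$-safe rule satisfies

$$\Delta(C)\ge r\exp\{-(1+o(1))\,l\min(D,\Psi_\beta(r))\}.\tag{10}$$

This holds for any $u$, even if the rule knows the pair $\{P,\bar P\}$.

c) Under (4), as $r\to0$,

$$\Psi_\beta(r)\sim\sqrt{\frac{K_\beta r^3}{\rho}},\qquad K_\beta=\begin{cases}\dfrac{32\beta^2}{9(3\beta^2+\alpha^2)},&\beta\ge\frac12,\\[2mm] \dfrac{64}{9}\alpha\beta^2,&\beta\le\frac12.\end{cases}\tag{11}$$

Comparing the exponential term with $1/u$ gives the least harm at which the unlabeled samples can be fully used.

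*Corollary 1:* In the Castelli–Cover case with $\log u=o(l)$, let
$$r^*=\Big(\frac{\rho}{K_\beta}\Big)^{1/3}\Big(\frac{\log(u/l^{2/3})}{l}\Big)^{2/3},$$
and fix $\epsilon\in(0,1)$. Every baseline of size $n$ has a $(1+\epsilon)r^*$-safe rule with $\Delta\le(1+o(1))c/(uI_u)$. For some baselines, every $(1-\epsilon)r^*$-safe rule has $u\Delta\to\infty$.

The two terms of the cost correspond to two ways in which a model can fail. A systematic error in the class probabilities is visible in all $l$ labels. A hidden pattern can imitate the model until the baseline has learned it, and is then visible only in the remaining $\beta l$ labels.

We first solve (8). We then build a test from the solution, and show that it is safe and rarely rejects a correct model. The converse uses random coding.

*Proof:* Consider a point where $|m|=a=\tanh b$. Under $P$, the variable $W$ has mean $-a$ there, and its logarithmic moment generating function is
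$$\psi(t)=\log(\cosh t-a\sinh t)=\log\frac{\cosh(t-b)}{\cosh b}.$$
The *$t$-tilt* of its distribution has likelihood ratio $e^{tW-\psi(t)}$ and mean $\tanh(t-b)$. For $\kappa>0$ and $v\in\{0,1\}$, put

$$w=\min\{(\kappa/2-b)^+,\alpha\kappa\},\qquad t_v=\kappa v-w,\qquad t_*=\beta w/\alpha,$$

with $t_*=\kappa1\{b<\kappa/2\}$ if $\alpha=0$. These tilts are at most $\kappa$ in absolute value, and

$$\alpha t_*+\beta t_v=\beta\kappa v.\tag{12}$$

Let
$$\phi_\kappa(a)=\max_v\{\alpha\psi(t_*)+\beta\psi(t_v)\},\qquad \Lambda(\kappa)=\int\phi_\kappa\,dF.$$

*Lemma 1:* i) The function $\phi_\kappa$ is continuous and nonincreasing in $a$, lies in $[0,\kappa^2/2]$, vanishes for $b\ge\kappa/2$, and satisfies $|\partial\phi_\kappa/\partial b|\le\kappa$. The ratio $\phi_\kappa/\kappa$ is nondecreasing in $\kappa$.

ii) For $0<r<1$,
$$\Psi_\beta(r)=\max_{\kappa>0}\{\beta\kappa r-\Lambda(\kappa)\}.$$
For some maximizer $\kappa$, the infimum (8) is attained by a distribution $Q^\kappa$ of gain $r$, in which $W$ has the $t_V$-tilt given $(X,V)$, and $V=0$ wherever $b>\kappa/2$.

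iii) Relation (11) holds. For both kinds of allowance, $\kappa\asymp\sqrt r$ and $l\Psi_\beta(r)\asymp S$.

The proof is in Appendix A1. The rule has three stages and a parameter $J$, which here equals $1$.

*Stage 1:* Put $\hat\Lambda(\kappa)=\int\phi_\kappa\,d\hat F$. Choose $\kappa\in\{1/l,2/l,\dots,l\}$ to maximize

$$T=l\{\beta\kappa(r-\delta)-\hat\Lambda(\kappa)\}-12\kappa\sqrt{Jl\hat F(\kappa)}-64J(1+\kappa).\tag{13}$$

*Stage 2:* Choose the association $\hat z=\operatorname{sgn}\sum_{i\le l}\theta_i\operatorname{artanh}\hat m(X_i)$.

*Stage 3:* Run the baseline. For a sign $z$, put $W_i=-\theta_ih_z(X_i)$, $V(x)=1\{h_B(x)\ne h_z(x)\}$, and $V_i=V(X_i)$. Evaluate $\psi$ and the tilts at $a=\hat a(X_i)$. Call $x$ *near* if $\hat a(x)\le\tanh\kappa$, and *far* otherwise. Let $M_z=\sum_{i\le l}g_i$, where

$$g_i=\begin{cases}t_*W_i-\psi(t_*),&i\le n,\\ t_{V_i}W_i-\psi(t_{V_i}),&i>n,\ X_i\text{ near},\\ V_i\{\kappa W_i-\psi(\kappa)/2\},&i>n,\ X_i\text{ far}.\end{cases}$$

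Output $h_{\hat z}$ if $T>0$ and $M_{\hat z}<T$. Otherwise output $h_B$.

The next two lemmas cover the present case, which we call Case I. They also cover a Case II needed in Section IV. There $\beta=1$, so that $n=0$ in the formula for $g_i$, but the baseline uses all $l$ labels. Its outputs lie in a class of VC dimension $d$, subject to the usual measurability conditions, and $J=(d+1)\log(l+1)$.

*Lemma 2:* In both cases the rule is $r$-safe.

*Lemma 3:* In both cases, suppose $J=o(S)$. Under $P$, condition on unlabeled samples for which (5) holds and $\chi^2_{z_0}\le1/l$. Then, uniformly,
$$\Pr\{\hat z\ne z_0\}\le e^{-Dl+o(l)},$$
$$E\big[(R_P(h_B)-R_P(h_{z_0}))^+1\{M_{z_0}\ge T\}\big]\le re^{-l\Psi_\beta(r)+o(S)},$$
and $T>0$ for large $l$.

The proofs are in Appendices A2 and A3. The same bounds hold under $\bar P$, and together with (6) they prove part a).

For part b), we return to $W=-\theta h(X)$.

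*Lemma 4:* Let $0\le\beta\le1$ and $n=(1-\beta)l$. Let $Q$ be a distribution of $(X,V,W)$ with $X\sim f$, under which
$$\log\frac{Q(W|X,V)}{Q(W|X)}\quad\text{and}\quad\log\frac{Q(W|X,V)}{P(W|X)}$$
have variances at most $s^2$. For $y>0$, put $\epsilon=ls^2/y^2+e^{-y}$. There are binary functions $V_1,\dots,V_N$, vanishing where $Q(V=1|x)=0$, such that the laws $Q_j$ defined by $X\sim f$ and $W|x\sim Q(\cdot|x,V_j(x))$ have the following properties.

i) $E_{Q_j}[V_j(X)W]=E_Q[VW]$.

ii) A decoder using $n$ labeled samples outputs $j$ under $Q_j$ with probability at least $1-\epsilon$.

iii) Every event $\mathcal A$ determined by the training set and independent randomness satisfies
$$P(\mathcal A)\ge\tfrac12\big(\min_jQ_j(\mathcal A)-2\epsilon\big)\exp\{-l\operatorname{cost}_\beta(Q)-3y\}.$$

The proof is in Appendix A4.

Fix a small $\gamma>0$, and apply Lemma 4 to the distribution $Q^\kappa$ of gain $(1+\gamma)r$. Both logarithms are $O(\kappa)$, and they vanish outside the strip $\{b\le\kappa/2\}$, which has probability $O(\sqrt r)$. Hence $ls^2=O(S)$, and $y=S^{2/3}$ gives $\epsilon\to0$.

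Let the baseline run the decoder and reverse $h$ on $\{V_j=1\}$ when it decodes $j$. If decoding fails, it outputs $h$. On the strip $|E_{Q_j}[W|x]|=O(\kappa)$, so a decoding error costs $O(r)$. The expected gain of the baseline under each $Q_j$ is therefore $(1+\gamma-o(1))r$. An $r$-safe rule must then have expected gain at least $\gamma r/2$.

Let $Y$ be the probability of the part of the strip on which $h_C\ne h$. The gain of $h_C$ is at most $\kappa Y$, and $Y=O(\sqrt r)$. So there are constants $c_1,c_2>0$, depending on $\gamma$, such that $\mathcal A=\{Y\ge c_1\sqrt r\}$ has $Q_j(\mathcal A)\ge c_2$ for every $j$.

Choose $c_3>0$ with $F(c_3\sqrt r)\le c_1\sqrt r/2$. By (3), the excess risk under $P$ is at least $c_1c_3r/2$ on $\mathcal A$. Lemma 4 now gives
$$\Delta(C)\ge r\exp\{-l\Psi_\beta((1+\gamma)r)-o(S)\}.$$
Let $\gamma\to0$ slowly. By (11), or by continuity of the convex function $\Psi_\beta$, the exponent becomes $(1+o(1))l\Psi_\beta(r)$.

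Finally, the excess risks of any classifier under $P$ and $\bar P$ add up to $E|m|$. As in [2], Chernoff's theorem therefore gives
$$2\Delta(C)\ge E|m|\int\min(dP^l,d\bar P^l)=e^{-Dl+o(l)}.$$
This completes part b). Part c) is contained in Lemma 1. □

### A. An Example

Take the example of [1]: $f_1(x)=2x$ and $f_2(x)=2(1-x)$ on $[0,1]$, with $\eta=1/2$. Then $|m(X)|$ is uniform, $\rho=1$, and $U\sim3/(4u)$. If the baseline receives half of the labels, then $K_{1/2}=8/9$, and this risk is reached at harm
$$r^*\approx1.04\,\big(l^{-1}\log(u/l^{2/3})\big)^{2/3}.$$
Since $\sqrt{K_{1/2}/K_1}=\sqrt3/2$, giving half of the labels to the baseline reduces the exponent for small $r$ by only 13 percent. Those labels still test the model for systematic error.

## IV. Baselines Trained on All the Labels

The strictest comparison gives the baseline every label that the rule has. A baseline of limited capacity cannot exploit hidden patterns, and the comparison then costs nothing further.

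*Theorem 2:* Let the baseline have size $l$ and outputs in a class of VC dimension $d$, where $(d+1)\log l=o(lr^{3/2})$. Then an $r$-safe rule satisfies (9) with $\beta=1$. For some such baselines, every $r$-safe rule satisfies (10) with $\beta=1$.

*Proof:* The first claim follows from Case II of Lemmas 2 and 3. For the second, the baseline in Theorem 1b) with $n=0$ outputs a fixed classifier. □

The comparison can also be made directly with the Bayes risk $R_Q^*$ of the true law.

*Corollary 2:* Let $r$ be constant, and let $u$ be large enough that $U\le e^{-Dl}$. Among rules satisfying $\limsup R_Q(C)\le R_Q^*+r$ for every law $Q$, the largest exponent of $\Delta(C)$ is $\min\{D,\Psi_1(r)\}$.

*Proof:* Apply Theorem 2 to a universally consistent histogram rule with at most $\sqrt l$ cells [19, ch. 6]. Conversely, for $n=0$ and fixed $\gamma$, the proof of (10) involves a single law $Q_1$, which does not depend on $l$. It uses (2) only at $Q_1$ and only up to $o(1)$, and this much follows from the hypothesis. □

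We now remove every restriction on the baseline.

*Theorem 3:* Let $r$ and $v$ be positive constants.

a) There is a $\lambda=\lambda(r,v)>0$ such that, for large $l$, every baseline of size $l$ has an $r$-safe rule with the following property. If $\operatorname{Var}|m(X)|\ge3v$, then for large $l$
$$\Delta(C)\le U+\exp\{-l^\lambda\}.$$

b) If $r<R^*$, there are baselines of size $l$ for which every $r$-safe rule has $\Delta(C)\ge\exp\{-O(\sqrt l)\}$.

Letting $r$ and $v$ decrease slowly to zero gives the following.

*Corollary 3:* In the Castelli–Cover case with $\log u=l^{o(1)}$, there are numbers $r_l\to0$ such that every baseline of size $l$ has an $r_l$-safe rule with $\Delta\le(1+o(1))c/(uI_u)$.

The difficulty in part a) is that learning can be abrupt. Suppose that the model predicts fair coin flips, while the labels are a random parity function of $l$ binary features. After $l$ samples the log-likelihood ratio against the model is bounded in probability, yet linear algebra already predicts new labels with a constant advantage. Lemma 5 shows that this cannot happen when the confidence $|\hat m(x)|$ of the model varies with $x$.

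*Proof:* a) Condition on $\hat m$ and $\hat F$. If the variance of $\hat F$ is less than $2v$, output $h_B$. Otherwise, under (5) and for large $l$, the true law belongs to
$$\mathcal Q=\{Q:\operatorname{Var}_Q\hat a(X)\ge v\}.$$
Choose $\hat z$ as in Stage 2. Let $X_{l+1},\dots,X_{2l}$ be the second reserved group of unlabeled samples, and write $\mathbf X=(X_1,\dots,X_{2l})$.

Fix $z$. Put $W_i=-\theta_ih_z(X_i)$, and let $p_i(w)=(1-\hat a(X_i)w)/2$ be the distribution that the fitted model assigns to $W_i$. A *test* is a function $\varphi(\mathbf X,W_1,\dots,W_l)\in[0,1]$ such that, for almost every $\mathbf X$,

$$\sum_{w_1,\dots,w_l}(1-\varphi)\prod_{i\le l}p_i(w_i)\le e^{-T}.\tag{14}$$

When $\hat z=z$, the rule outputs $h_z$ with probability $\varphi$ and $h_B$ otherwise. This sign contributes
$$\operatorname{harm}(\varphi,Q)=E_Q\big[\varphi\,1\{\hat z=z\}\,(R_Q(h_z)-R_Q(h_B))\big]$$
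to $R_Q(C)-R_Q(B)$.

*Lemma 5:* There is a $\lambda'=\lambda'(r,v)>0$ such that the following holds with $T=l^{\lambda'}$, for all $l\ge l_0(r,v)$. For every finitely supported prior on $\mathcal Q$, some test has average harm at most $r/3$.

The proof is in Appendix A5.

The tests form a convex, weak-* compact subset of $L^\infty$. The harm is linear in $\varphi$, and it is weak-* continuous because laws have densities. By the minimax theorem [20], a single test has harm at most $r/3$ for all $Q\in\mathcal Q$. Using such a test for each sign gives total harm at most $2r/3+\delta\le r$.

Now let the law be $P$, and suppose that (5) holds and $\chi^2_{z_0}\le1/l$. The variance check passes for large $l$. By (14) and the Cauchy–Schwarz inequality, the test for $z_0$ rejects with probability at most
$$\{e^{-T}(1+\chi^2_{z_0})^l\}^{1/2}\le e^{(1-T)/2}.$$
Lemma 3 bounds $\Pr\{\hat z\ne z_0\}$. The same holds under $\bar P$, so any $\lambda<\lambda'$ will do.

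b) Apply Lemma 4 with $\beta=0$, $Q_{X,\theta}=P$, and $\hat\theta=\theta$. The cost is zero and the gain is $R^*$. Both logarithms equal $-\log P(W|X)$, which has bounded variance. Put $g=(R^*-r)/2$, and take $y$ to be a large multiple of $\sqrt l$, so that $\epsilon\le g/8$.

The decoding baseline has expected gain at least $R^*-2\epsilon$ under each $Q_j$. An $r$-safe rule therefore has expected gain at least $g$. Consequently, with $Q_j$-probability at least $g/2$, it differs from $h$ on a set of probability at least $g/2$. By Lemma 4, this event has $P$-probability at least $e^{-O(\sqrt l)}$. On it, the excess risk (3) is bounded away from zero. □

### A. The Example Continued

In the example, with $\beta=1$,
$$\Lambda(\kappa)=\frac{\cosh\kappa\,\log\cosh\kappa-\cosh\kappa+1}{\sinh\kappa},$$
and the trade-off is the curve $r=\Lambda'(\kappa)$, $\Psi_1=\kappa r-\Lambda(\kappa)$. It reaches the exponent $D=\log(4/\pi)$ of [1] only at $r\approx0.346$. Any rule that attains this exponent therefore has, under some law, a limiting excess risk greater than $0.34$. At $r=0.01$ the best exponent is about $0.0011$, roughly 220 times smaller than $D$.

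## V. Discussion and Conclusions

When the model may be wrong, labels must both name the decision regions and certify them. Naming has exponent $D$. Certifying has exponent $\Psi_\beta(r)$, which is the smaller of the two when little harm is allowed.

In the Castelli–Cover case with fixed $r$, a safe rule can put about $\exp\{l\min(D,\Psi_\beta(r))\}$ unlabeled samples to full use. In this sense labels remain exponentially more valuable than unlabeled samples, at a rate set by the tolerance for harm. For polynomially many unlabeled samples, the entire first-order gain is available at vanishing harm, even against an arbitrary baseline that sees all the labels.

The lower bounds of Theorems 1–3 concern the worst baseline, and particular baselines may allow more. Corollary 2 does not depend on such a choice. Theorem 3 is not sharp: we have not determined the power of $l$ between $\lambda$ and $1/2$. Its rule also comes from the minimax theorem, whereas the rule of Theorems 1 and 2 is explicit.

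## Appendix

### A1. Proof of Lemma 1

Since
$$\psi(t_1)-\psi(t_0)=\log\frac{\cosh(\kappa-w-b)}{\cosh(w+b)},$$
there are three zones. In each we also define $s=Q^\kappa(V=1|x)$.

- If $b\ge\kappa/2$, then $t_*=t_0=0$ and $v=0$ attains the maximum. Here $\phi_\kappa=0$ and $s=0$.
- If $b<(1/2-\alpha)\kappa$, then $t_*=t_1=\beta\kappa$ and $v=1$ attains the maximum. Here $\phi_\kappa=\psi(\beta\kappa)$ and $s=1$.
- Otherwise $t_1-b=\kappa/2$ and $t_0-b=-\kappa/2$, both values of $v$ attain the maximum, and
$$\phi_\kappa=\alpha\log\cosh(t_*-b)+\beta\log\cosh(\kappa/2)-\log\cosh b.$$
Here $t_*-b=(\beta\kappa/2-b)/\alpha$ lies in $[-\kappa/2,\kappa/2]$. Choose $s$ so that $(2s-1)\tanh(\kappa/2)=\tanh(t_*-b)$.

In the last two zones,
$$\partial\phi_\kappa/\partial b=-\tanh(t_*-b)-\tanh b\in[-\kappa,0].$$
Also $\phi_\kappa(0)\le\log\cosh\kappa\le\kappa^2/2$.

Under $Q^\kappa$, give $W$ the $t_V$-tilt conditionally on $(X,V)$. The choice of $s$ gives it the $t_*$-tilt conditionally on $X$. For any $Q$, the chain rule, the variational inequality for relative entropy, and (12) yield

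$$\begin{aligned}\operatorname{cost}_\beta(Q)&=\alpha E\,\mathrm{KL}(Q_{W|X}\|P_{W|X})+\beta E\,\mathrm{KL}(Q_{W|X,V}\|P_{W|X})\\&\ge\alpha E[t_*W-\psi(t_*)]+\beta E[t_VW-\psi(t_V)]\\&\ge\beta\kappa E[VW]-\Lambda(\kappa),\end{aligned}\tag{15}$$

with equality for $Q^\kappa$. Applied at a single value of $a$, this shows that $\phi_\kappa/\kappa$ is the maximum of $\beta\cdot\text{gain}-\text{cost}/\kappa$. It is therefore nondecreasing in $\kappa$, which completes i).

The gain of $Q^\kappa$ is $E[s\tanh(t_1-b)]$. It tends to $0$ as $\kappa\to0$ and to $1$ as $\kappa\to\infty$, and it is continuous if $\alpha>0$. If $\alpha=0$, jumps can arise from atoms at $b=\kappa/2$. Any $s\in[0,1]$ preserves equality in (15) there, and these choices fill the jumps. Thus every gain $r\in(0,1)$ occurs, and (15) proves ii).

For iii), put $b=\kappa y$ and let $\kappa\to0$. Then $\phi_\kappa/\kappa^2$ converges uniformly to $\beta^2/2-\beta y$ in the second zone, and to $\beta(1/2-y)^2/(2\alpha)$ in the third. Integration using (4) gives $\Lambda(\kappa)\sim\rho A(\beta\kappa)^3$, where
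$$A=\frac18\Big(1+\frac{\alpha^2}{3\beta^2}\Big)\ \text{ if }\beta\ge\tfrac12,\qquad A=\frac1{48\alpha\beta^2}\ \text{ if }\beta\le\tfrac12.$$
Since $\Lambda(\kappa)/\kappa$ is nondecreasing, every maximizer is $O(\sqrt r)$. Maximizing the cubic then gives $\kappa\asymp\sqrt r$ and $\Psi_\beta(r)\sim\{4r^3/(27\rho A)\}^{1/2}$, which is (11). For constant $r$, it suffices to note that $\Psi_\beta(r)\ge\beta^2r^2/2>0$. □

### A2. Proof of Lemma 2

Fix a law $Q$, and condition on unlabeled samples satisfying (5). Since $\phi_\kappa$ is nonincreasing, $E_Q\phi_\kappa(\hat a)\le\hat\Lambda$. Let
$$G_z=R_Q(h_z)-R_Q(h_B)=E_Q[V(X)W],$$
where the expectation is over a fresh sample with $V$ held fixed. We shall find $\Xi_z\ge0$ such that

$$l\beta\kappa G_z\le M_z+l\hat\Lambda+\Xi_z,\qquad E\,\Xi_z\le6\kappa\sqrt{Jl\hat F(\kappa)}+32J(1+\kappa).\tag{16}$$

This suffices. If $T\le0$, the rule does no harm. If $T>0$, then whichever classifier is output,
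$$l\beta\kappa\{R_Q(h_C)-R_Q(h_B)\}\le T+l\hat\Lambda+\Xi_++\Xi_-.$$
By (13), the right side has mean at most $l\beta\kappa(r-\delta)$. Failure of (5) adds at most $\delta$ to the harm.

Split $M_z=M'+M''$ into its near and far terms. Let $\mu'$ and $\mu''$ be their means over fresh samples, with $V$ held fixed. At far points $t_*=0$, and
$$\kappa\ge-\psi(\kappa)\ge\log\cosh\kappa\ge\frac{\kappa^2}{2(1+\kappa)}.$$
Put $y=\frac14\log\cosh\kappa$ and $N=\beta l\,Q\{V(X)=1,\ X\text{ far}\}$. By (12),
$$\mu'+\mu''\ge l\beta\kappa G_z-l\hat\Lambda+2yN.$$
Hence the first part of (16) holds with
$$\Xi_z=(\mu'-M')^++(\mu''-M''-2yN)^+.$$

*Case I.* We have $|g_i|\le2\kappa$. The terms with $i\le n$ do not involve $V$. Given the first $n$ samples and $h_B$, the other terms are independent and have the means used above. Therefore
$$E(\mu'-M')^2\le4\kappa^2l\hat F(\kappa),$$
and $M''$ has conditional variance at most $4\kappa^2N$. By the inequality $(x-t)^+\le x^2/(4t)$, the second term of $\Xi_z$ has mean at most $\kappa^2/(2y)\le4(1+\kappa)$.

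*Case II.* Bound each term of $\Xi_z$ by its supremum over all possible $V$, with $V\equiv0$ adjoined. By Sauer's lemma, these functions form at most $e^J$ patterns on $l$ points. Symmetrization and the maximal inequality for Rademacher sums bound the first expectation by $2\{8\kappa^2Jl\hat F(\kappa)\}^{1/2}$.

For the second we symmetrize with an offset, as in [21]. Put $v_i=V_i1\{X_i\text{ far}\}$ and $c_i=\kappa W_i-\psi(\kappa)/2-y$, so that $|c_i|\le2\kappa$. Then
$$\mu''-M''-2yN=\sum_i\{E(v_ic_i-yv_i)-(v_ic_i+yv_i)\}.$$
With independent random signs $\varepsilon_i$, the expected supremum is at most
$$2E\sup_V\sum_iv_i(\varepsilon_ic_i-y).$$
For $t=y/(2\kappa^2)$, the mean of $e^{t(\varepsilon_ic_i-y)}$ over $\varepsilon_i$ is at most one. The last display is therefore at most $2J/t\le32J(1+\kappa)$. □

### A3. Proof of Lemma 3

Write $\tilde m=z_0\hat m$ and $e(x)=|\tilde m(x)-m(x)|$, so that $Ee^2\le1/l$.

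*The association.* Chernoff's bound applies with
$$E\exp\{-\theta\operatorname{artanh}\tilde m\}=E\frac{1-m\tilde m}{\sqrt{1-\tilde m^2}}\le E\sqrt{1-\tilde m^2}+l^{-1/2}=\exp(-D)+o(1).$$
This proves the first assertion.

*The threshold.* Consider any $\kappa\asymp\sqrt r$. By Markov's inequality,
$$F_P(\kappa)\le F(2\kappa)+1/(l\kappa^2)=O(\kappa),$$
and hence $\hat F(\kappa)=O(\kappa)$. The function $\phi_\kappa$ is $O(\kappa)$-Lipschitz in $a$ and vanishes for $a\ge\kappa$. The Cauchy–Schwarz inequality and (5) give
$$l|\hat\Lambda(\kappa)-\Lambda(\kappa)|=O\big(l\kappa\sqrt{\kappa/l}+l^{2/3}\kappa^2\big)=o(S).$$
The last two terms of (13) are $O(\sqrt{JS}+J)=o(S)$, and $\delta=o(r)$. Evaluating (13) at the grid point just below the maximizer in Lemma 1 gives
$$T\ge l\Psi_\beta(r)-o(S)>0.$$

Since $T\le l\beta\kappa r$, the selected $\kappa$ is at least a constant times $\sqrt r$. For an upper bound, let $\kappa_1$ be a large multiple of $\sqrt r$. By Lemma 1, the ratio $\Lambda(\kappa_1)/(\beta\kappa_1r)$ exceeds a constant greater than one, so $\hat\Lambda(\kappa_1)\ge\beta\kappa_1r$. Because $\hat\Lambda(\kappa)/\kappa$ is nondecreasing, (13) is negative beyond $\kappa_1$. Thus the selected $\kappa$ satisfies $\kappa\asymp\sqrt r$.

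*Rejection of a correct model.* Take $z=z_0$. The conditional mean of $W$ differs from $-\hat a(x)$ by $e(x)$. Hence, for $|t|\le\kappa$,

$$E[\exp\{tW-\psi(t)\}\mid x]\le1+O(\kappa e(x)).\tag{17}$$

At a far point,
$$1-\exp\psi(\kappa)=\sinh\kappa\,\{\hat a-\tanh(\kappa/2)\}\ge c_1\kappa\hat a.$$
So at such a point, with $V=1$ and $i>n$,

$$E[\exp g_i\mid x]\le1-\tfrac12c_1\kappa\hat a+O(\kappa e)\le1-c_2\kappa|m|+O(e^2).\tag{18}$$

Here $c_1,c_2$ are positive constants. The last step uses $|m|\le\hat a+e$, $\hat a\ge\tanh\kappa$, and the arithmetic–geometric mean inequality. The error terms in (17) and (18) have small totals:
$$l\kappa E[e\,1\{\text{near}\}]+lEe^2=O(\sqrt S).$$

In Case I, put $\Gamma=\int_{\text{far}}V|m|f$. Then
$$R_P(h_B)-R_P(h_z)\le\Gamma+\int_{\text{near}}|m|f=\Gamma+O(r).$$
Bound $1\{M_z\ge T\}$ by $\exp(M_z-T)$. Average first over the samples with $i>n$, and then over the others. The expectation in the lemma is at most
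$$\exp\{-T+O(\sqrt S)\}\,\sup_{\Gamma\ge0}\,(\Gamma+O(r))\exp(-c_2\beta l\kappa\Gamma).$$
The supremum is $O(r)$, because $1/(l\kappa)=O(r/S)$.

In Case II, $g_i=0$ when $V_i=0$. Condition on $X_1,\dots,X_l$, and take a union bound over the at most $\exp J$ patterns. By (17) and (18),
$$\Pr\{M_z\ge T\}\le\exp\{J-T+O(\sqrt S)\}.$$
This suffices, since $\log(1/r)\le J=o(S)$. □

### A4. Proof of Lemma 4

Put
$$I=I(W;V|X),\qquad K=\mathrm{KL}(Q_{X,\theta}\|P),\qquad N=\max\{1,\lfloor e^{nI-2y}\rfloor\}.$$
Suppose first that, at each $x$, the values $V_1(x),\dots,V_N(x)$ are drawn independently from $Q(v|x)$. Let
$$\iota_j=\log\frac{Q(W|X,V_j(X))}{Q(W|X)}.$$
On average over this randomization, the following hold under $Q_j$.

- The gain of $V_j$, and the first two moments of $\iota_j$ and of $\log(dQ_j/dP)$, have their values under $Q$.
- $Ee^{\iota_k}=1$ for $k\ne j$.
- $V_j(X)$ almost surely avoids values of conditional probability zero.

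These are finitely many identities between integrals with respect to $f$.

We remove the randomization by the theorem of Dvoretzky, Wald, and Wolfowitz [22]. It states that, for a nonatomic measure, a randomized choice from a finite set can be replaced by a measurable nonrandom choice while preserving the integrals of finitely many bounded functions of the point and the choice. Apply it on each piece of a countable partition on which our integrands are bounded. We obtain fixed functions $V_j$ satisfying the same identities.

Use Shannon's threshold decoder [23]: output $j$ if it is the only index for which the sum of $\iota_j$ over the first $n$ samples is at least $nI-y$. By Chebyshev's inequality, the true index fails with probability at most $ls^2/y^2$. By Markov's inequality, some other index passes with probability at most $(N-1)e^{-nI+y}\le e^{-y}$. This proves ii).

Let $\mathcal D_j$ be the event that $j$ is decoded and that
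$$\log(dQ_j^l/dP^l)\le l(K+I)+y.$$
These events are disjoint, and $Q_j(\mathcal D_j)\ge1-2\epsilon$. The unlabeled samples have the same distribution under $P$ and $Q_j$. Hence
$$P(\mathcal A)\ge\sum_jP(\mathcal A\cap\mathcal D_j)\ge Ne^{-l(K+I)-y}\big(\min_jQ_j(\mathcal A)-2\epsilon\big)^+.$$
Since $N\ge\frac12e^{nI-2y}$, this proves iii). □

### A5. Proof of Lemma 5

Draw $Q$ from the prior, and give the reserved unlabeled samples their unobserved labels. The pairs $(X_i,W_i)$, $i\le2l$, are exchangeable. For an index set $A$ and $j\notin A$, define

$$L(A)=\log\frac{\Pr(W_A\mid\mathbf X)}{\prod_{i\in A}p_i(W_i)},\qquad q_{j|A}(w)=\Pr(W_j=w\mid\mathbf X,W_A),$$

$$\iota_{j|A}=L(A\cup\{j\})-L(A)=\log\frac{q_{j|A}(W_j)}{p_j(W_j)}.$$

Write $[n]=\{1,\dots,n\}$. By Markov's inequality, $\varphi=1\{L([l])\le T\}$ satisfies (14). We shall show that any useful prediction spreads out the increments of $L$, and that $L$ is then unlikely to be small.

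Fix a small $\tau>0$, depending on $r$ and $v$, and then a much smaller $\epsilon>0$. We write $o_\epsilon$ for a quantity whose upper limit in absolute value, as $l\to\infty$, tends to zero with $\epsilon$. All such bounds are uniform in the prior, in $\hat m$, and in the baseline.

*Step 1: A range of sample sizes in which little is learned.* The entropies $H_n=H(W_{n+1}\mid\mathbf X,W_{[n]})$ are nonincreasing and lie in $[0,\log2]$. Put
$$j_0=\lceil1/\epsilon\rceil,\qquad \lambda'=5^{-j_0}/4,\qquad k_j=\lceil T\rceil^{5^j}\quad(0\le j\le j_0).$$
Then $k_{j_0}\le l^{1/3}$ for large $l$. For some $j<j_0$, the numbers $k=k_j$, $n=l+k$, and $n'=l+k^5$ satisfy
$$H_{n-1}-H_{n'-1}\le\epsilon.$$
Let $A=[n]$, $\mathcal E=[n']\setminus A$, and $k'=|\mathcal E|=k^5-k$. For $j\le n'$, put $\iota_j=\iota_{j|[n']\setminus\{j\}}$.

Suppose $A_1\subset[n']\setminus\{j\}$ has at least $n-1$ elements, and let $Y=\iota_j-\iota_{j|A_1}$. Then $EY\le\epsilon$ and $Ee^{-Y}\le1$, so $E(e^{-Y}-1+Y)\le\epsilon$. Thus $Y\to0$ in probability as $\epsilon\to0$.

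Moreover, $Y$ is a difference of two terms of the form $-\log q(W_j)$, where $q$ is a conditional distribution of the binary variable $W_j$. Each exceeds $t$ with probability at most $2e^{-t}$. Uniform integrability gives

$$E(\iota_j-\iota_{j|A_1})^2=o_\epsilon.\tag{19}$$

*Step 2: Harm requires predictions that differ from the model.* Given $Q$ and $h_B$, the variables $V(X_j)W_j$, $j\in\mathcal E$, are independent with mean $R_Q(h_z)-R_Q(h_B)$. Replacing this mean by their average changes the harm by at most $k'^{-1/2}$. Also,
$$E[W_j\mid\mathbf X,W_A]\le\|q_{j|A}-p_j\|_1,$$
because $p_j$ has nonpositive mean. Conditioning on $(\mathbf X,W_A)$ and on the baseline's randomness gives

$$\text{average harm}\le E[\varphi\bar d]+o(1),\qquad \bar d=\frac1{k'}\sum_{j\in\mathcal E}\|q_{j|A}-p_j\|_1\le2.\tag{20}$$

*Step 3: Such predictions have spread-out increments.* For a distribution $\nu$ on the line, define
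$$\Sigma(\nu)=\iint\min(1,|s-t|)\,d\nu(s)\,d\nu(t).$$
Let $\nu$ be the distribution of $\log\{q_{j|A}(w)/p_j(w)\}$ when $j$ is uniform on $\mathcal E$ and $w\sim q_{j|A}$. With probability $1-o(1)$, the empirical variance of $\hat a(X_j)$ over $\mathcal E$ is at least $v/2$. We claim that in this event

$$\Sigma(\nu)\le\tau^3\quad\text{implies}\quad\bar d\le8\tau.\tag{21}$$

Indeed, some interval $[y-\tau,y+\tau]$ then has $\nu$-probability at least $1-\tau^2$. For all but a fraction $\tau$ of the indices $j$, the log ratio lies in this interval with $q_{j|A}$-probability at least $1-\tau$. Call these indices good.

Suppose $|y|>\tau$. The log ratio cannot lie in the interval for both values of $w$, because $q_{j|A}$ and $p_j$ both sum to one. Each good $j$ therefore has a value $w$ with $q_{j|A}(w)\ge1-\tau$ and $p_j(w)=e^{-y}(1+O(\tau))$. It follows that
$$\hat a(X_j)=|2p_j(w)-1|=|2e^{-y}-1|+O(\tau).$$
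The empirical variance is then $O(\tau)$, which is a contradiction for small $\tau$.

Hence $|y|\le\tau$. Each good $j$ then has $\sum_w(q_{j|A}(w)-p_j(w))^+\le3\tau$, and (21) follows.

Now let $\mu$ be the empirical distribution of $\iota_1,\dots,\iota_{n'}$. We have $E|\Sigma(\mu)-\Sigma(\nu)|=o_\epsilon$, by three successive comparisons.

1. By exchangeability, $\mathcal E$ may be regarded as a random subset of $[n']$. Restricting the empirical distribution to $\mathcal E$ changes $\Sigma$ by $o(1)$ in mean.
2. Replacing $\iota_j$ by $\iota_{j|A}$ for $j\in\mathcal E$ changes $\Sigma$ by $o_\epsilon$ in mean, by (19).
3. Given $(\mathbf X,W_A)$, consider any four labels in $\mathcal E$. The relative entropy between their joint distribution and the product of its marginals has mean $\sum_{t=0}^3(H_n-H_{n+t})\le3\epsilon$. Expand the squared difference between the current value of $\Sigma$ and $\Sigma(\nu)$ as an average over quadruples. Terms with distinct indices have mean zero under the product distribution. Pinsker's inequality therefore bounds the mean square by $O(\sqrt\epsilon+1/k')$.

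Together with (21), this gives

$$\Pr\{\bar d>8\tau,\ \Sigma(\mu)<\tau^3/2\}=o_\epsilon.\tag{22}$$

*Step 4: Spread-out increments make $L$ large.* Since $p_j\ge1/(2l^2)$, the event $\varphi=1$ implies
$$L(A)\le T+k\log(2l^2)\le k^2.$$
Also $\Pr\{L(A)<-k^2\}\le e^{-k^2}$, because $Ee^{-L(A)}\le1$. By (20) and (22), it remains to prove

$$\Pr\{|L(A)|\le k^2,\ \Sigma(\mu)\ge\tau^3/2\}=o_\epsilon.\tag{23}$$

By exchangeability, we may take $A$ to be a uniform $n$-subset of $[n']$, independent of the data. Put
$$\Phi(A)=L(A)+\sum_{j\in[n']\setminus A}\iota_j.$$
Let $A^*$ result from exchanging a random element $i$ of $A$ with a random element $j$ of its complement, and let $A_1=A\cap A^*$. Then
$$\Phi(A^*)-\Phi(A)=(\iota_{j|A_1}-\iota_j)-(\iota_{i|A_1}-\iota_i).$$
This exchange chain has spectral gap $n'/(nk')\ge1/k'$ [24]. Conditionally on the data, therefore,
$$\operatorname{Var}\Phi\le\tfrac12k'\,E(\Phi(A^*)-\Phi(A))^2.$$

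By (19), the mean conditional variance is at most $\omega k'$, for some positive $\omega=\omega(\epsilon)$ tending to zero with $\epsilon$. Except with probability $\omega^{1/3}$, the variable $\Phi$ is within $\omega^{1/3}\sqrt{k'}$ of its conditional mean. If also $|L(A)|\le k^2$, then $\sum_{j\in[n']\setminus A}\iota_j$ lies in an interval that is determined by the data and has length
$$2\omega^{1/3}\sqrt{k'}+2k^2=o_\epsilon\sqrt{k'}.$$

Since $k'^2/l\to0$, the distribution of this sum is within $o(1)$ in total variation of that of $k'$ independent draws from $\mu$ added together. If $\Sigma(\mu)\ge\tau^3/2$, every interval of length $s=\tau^3/4$ has $\mu$-probability at most $1-s/2$. The Kolmogorov–Rogozin inequality [25] then bounds the probability that the sum falls in any interval of length $t\ge s$ by an absolute constant times $t/\sqrt{k's^3}$. This proves (23).

The average harm is thus at most $8\tau+o_\epsilon$. Choosing first $\tau$ and then $\epsilon$ completes the proof. □

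### A6. Proof of (7)

The unlabeled log-likelihood is concave in the mixing parameter. Near $\eta$ its score is bounded, and the mean score has derivative $-I_u<0$ at $\eta$. Hoeffding's inequality, applied to the score at $\eta\pm t$, gives
$$\Pr\{|\hat\eta-\eta|>t\}\le2e^{-c_1ut^2}$$
for small $t$. Together with asymptotic normality, this gives $E(\hat\eta-\eta)^2\sim1/(uI_u)$. Neither the $o(u)$ reserved samples nor rounding to multiples of $u^{-2}$ affects this relation.

The fitted log odds differ from the true ones by a constant asymptotic to $(\hat\eta-\eta)/(\eta\bar\eta)$. After clipping, $\chi_{z_0}^2=O((\hat\eta-\eta)^2+l^{-2})$ for $\hat\eta$ near $\eta$. The last two terms of (6) are therefore $o(1/u)$.

Finally, $h_{z_0}$ thresholds $m$ at a level $t$ with $|t|\sim|\hat\eta-\eta|/(2\eta\bar\eta)$. By (3), its excess risk is asymptotic to $\rho t^2/4$. Taking expectations gives (7). □
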